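# An Oracle Inequality for Finite Time LTI System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the whole input–output operator of a linear time invariant (LTI) system from one trajectory of length $T$. The order is unknown and may be infinite. Our estimator solves $O(\log T)$ semidefinite programs and needs no bound on the gain, the noise level or the spectral radius. In the $\mathcal H_\infty$ norm, and also in the Hankel norm, its error is within a universal factor of the best tradeoff between approximation and estimation over finite-order models. For systems with $m$ inputs, $p$ outputs, order at most $n\ge2$, spectral radius at most $\rho$ and noise level $\sigma$, this gives the error
$$\sigma\sqrt{\frac{n}{(1-\rho)T}\Big(m+p+\log\frac{n}{(1-\rho)\delta}\Big)}$$
at confidence $1-\delta$, once the square root is below a universal constant. We prove that this rate is minimax, including its logarithm. The main tool is a representation of every stable finite-order system as a polynomial fraction, of nearly minimal degree, whose denominator is close to the identity.

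## 1 Introduction

A basic task in control is to learn the system
$$X_{t+1}=AX_t+BU_t+\eta_{t+1},\qquad Y_t=CX_t+w_t,\qquad X_0=0,\tag{1}$$
from inputs $U_t\in\mathbb R^m$ and outputs $Y_t\in\mathbb R^p$, when neither the state nor its dimension is observed. With $z$ denoting the unit *delay*, the transfer function is $G(z)=\sum_{k\ge1}CA^{k-1}Bz^k$.

Sarkar, Rakhlin and Dahleh (2019) estimate the infinite Hankel matrix of $G$ by a $\hat d\times\hat d$ block matrix, with $\hat d$ chosen from the data. Their Theorem 5.2 bounds the operator norm error by a multiple of
$$\beta R\sqrt{\frac{m\hat d+p\hat d^{\,2}+\hat d\log(T/\delta)}{T}},\qquad \hat d\ge\log(T/\delta),\tag{2}$$
once $T$ passes a system-dependent threshold. Their algorithm needs bounds $\beta$ and $R$ on the gain and the noise-to-signal ratio. Part of the loss in (2) comes from truncation itself, as the simplest system shows.

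**Example 1.** Let $G=z/(1-\rho z)$ with $\rho\in[1/2,1)$. The Hankel matrix outside its leading $d\times d$ block has norm at least $\rho^d$. An error near $T^{-1/2}$ therefore forces $d\gtrsim(\log T)/(1-\rho)$. In contrast,
$$(1-\rho^dz^d)\,G=z+\rho z^2+\dots+\rho^{d-1}z^d$$
holds exactly, and the denominator is within $1/4$ of $1$ as soon as $d\ge2/(1-\rho)$. Dividing by it barely amplifies errors, and its degree does not grow with $T$.

We show that every stable finite-order system has such a fraction, however its poles cluster, and that a good fraction can be found by convex optimization. The resulting guarantee also covers systems that are only close to a finite-order model.

### 1.1 Related Work

One line of work fits a finite impulse response (FIR) model. Goldenshluger (1998) gave minimax and adaptive results under decay conditions on the impulse response. Tu et al. (2017) obtained sharp $\mathcal H_\infty$ rates for scalar FIR models from repeated experiments. The sharpest single-trajectory $\mathcal H_\infty$ bound we know is that of Lee (2022). For a prescribed length $d$ it is $\tilde\sigma\sqrt{d(m+p+\log(d/\delta))/T}$ plus a truncation term, where $\tilde\sigma$ grows with $d$ if there is process noise. In Example 1 this is at best of order $\sqrt{\log T\log\log T/T}$. Lee also obtains nearly optimal rates in the $\mathcal H_2$ norm when there is no process noise.

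A second line estimates a finite Hankel matrix and extracts a realization (Oymak and Ozay, 2019; Sun et al., 2022). Djehiche and Mazhar (2022) and Zheng et al. (2025) do so without knowing the order. Their realization bounds can decay as $T^{-1/2}$, but they depend on the smallest Hankel singular value and require a window at least as long as the order. They are not uniform over systems of given order and spectral radius.

Several earlier ideas enter our construction. Hardt et al. (2018) enlarge a denominator to make it nearly constant, under a separation condition on the poles. Our Theorem 2.1 removes that condition and determines the required degree. Simchowitz et al. (2019) learn a prefilter from past outputs. Juditsky and Nemirovski (2009) and Ostrovskii (2024) denoise signals with norm-constrained reproducing filters. Our objective is an instrumental variable criterion (Söderström and Stoica, 1983), and our selection rule follows Goldenshluger and Lepski (2011). For scalar systems, the sum in Proposition 2.1 appears in the asymptotic variance formulas of Ninness and Hjalmarsson (2004). The frequency discretization in Appendix C is standard; see Tu et al. (2017) and Lee (2022).

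## 2 Mathematical Preliminaries

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. Matrix norms are spectral unless marked otherwise. We identify a sequence $(f_k)$ with the series $\sum_kf_kz^k$, so products are convolutions. We write $\|f\|_\infty=\operatorname{ess\,sup}_{|z|=1}\|f(z)\|$ and $\|f\|_2^2=\sum_k\|f_k\|_F^2$.

A *system* is a series $G=\sum_{k\ge1}G_kz^k$ with real $p\times m$ coefficients. Its Hankel matrix and Hankel norm are
$$\mathcal H(G)=[G_{i+j+1}]_{i,j\ge0},\qquad \|G\|_H=\|\mathcal H(G)\|\le\|G\|_\infty .$$
We call $G$ *finite-order* if $G_k=CA^{k-1}B$ with spectral radius $\rho(A)<1$. The order and spectral radius of $G$ are those of a minimal realization.

**Definition 1.** Let $F\ne0$ be finite-order. Put
$$\Lambda_o(F)=\max_f\frac{\|f\|_\infty^2}{\|f\|_2^2},$$
where $f=(f_0,f_1,\dots)$ runs over the nonzero vectors in the complex range of $\mathcal H(F)$. Put $\Lambda_c(F)=\Lambda_o(F^\top)$. The *memory* of $F$ is $\Lambda(F)=\max(\Lambda_o,\Lambda_c)\ge1$. We set $\Lambda(0)=1$.

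The memory depends on the singular subspaces of $\mathcal H(F)$ and not on its singular values.

**Proposition 2.1.** *Let $F\neq 0$ have a realization with $\prod_{i=1}^n(A-\lambda_iI)=0$, where all $|\lambda_i|\le\rho<1$. Then*
$$\Lambda(F)\le\max_{|z|=1}\sum_{i=1}^n\frac{1-|\lambda_i|^2}{|1-\lambda_iz|^2}\le n\,\frac{1+\rho}{1-\rho}.$$
*The first inequality is an equality if $m=p=1$ and $F$ has order $n$.*

In particular, an FIR model of length $d$ has memory at most $d$. The memory can also be far below the order. If $B=C=I$ and $\|A\|\le1/2$, then $f=(I-zA)^{-1}x$ satisfies $\|f\|_\infty\le2\|x\|\le2\|f\|_2$, so $\Lambda\le4$.

**Definition 2.** A system $F$ belongs to $\mathcal F_d$ if there are real square matrix polynomials $a,\tilde a$ such that

- $a$, $\tilde a$, $aF$ and $F\tilde a$ are polynomials of degree at most $d$;
- $a(0)=I$, $\tilde a(0)=I$, $\|a-I\|_\infty\le1/4$ and $\|\tilde a-I\|_\infty\le1/4$.

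**Theorem 2.1.** *Let $F$ be finite-order. If $d\ge14\Lambda(F)$, then $F\in\mathcal F_d$. Conversely, $F\in\mathcal F_d$ implies $d\ge\Lambda(F)/3$.*

Both results are proved in Appendix B.

For a two-sided sequence $X$, let $\mathcal T_{r,s}(X)=[X_{j-i}]_{0\le i<r,\,0\le j<s}$, and abbreviate $\mathcal T_r=\mathcal T_{r,r}$. A *signal* is a vector sequence that vanishes at negative times. Its size at scale $d$ is the seminorm
$$|x|_d=T^{-1/2}\|\mathcal T_{d,T}(x)\|.$$
We write $x\sim\mathsf{subg}(\sigma^2)$ if $\mathbb Ee^{\langle\theta,x\rangle}\le e^{\sigma^2\|\theta\|^2/2}$ for all $\theta$. For a signal, this refers to the stacked vector $(x_0,\dots,x_{T-1})$.

## 3 Contributions

Write
$$\alpha(d)=\sqrt{\frac{d\,(m+p+\log(d/\delta))}{T}}.$$

- **An oracle inequality.** For either norm $\star\in\{\infty,H\}$, with probability at least $1-\delta$,
$$\|\hat G-G\|_\star\lesssim\inf_F\big\{\|G-F\|_\star+\sigma\,\alpha(\Lambda(F))\big\}.$$
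Here $G$ may have infinite order, and $F$ ranges over all finite-order models with memory up to nearly $T/(m+p)$ (Theorem 5.2).

- **Improved rates without prior bounds.** Restricting $F$ to FIR models already replaces $p\hat d^{\,2}$ by $p\hat d$, and $\log T$ by $\log\hat d$, in (2). Using all models replaces the truncation length by the memory, which does not grow with $T$. The algorithm uses neither $\beta$ nor $R$ (Corollaries 5.1 and 5.2).

- **Matching lower bounds.** The same estimator is minimax, up to universal constants, over the classes of bounded order and spectral radius. It is also minimax over every class defined by a rate of approximation by models of growing memory (Theorem 5.3 and Corollary 5.3).

## 4 Problem Formulation and Discussion

### 4.1 Data Generation

We observe $(U_t,Y_t)$ for $0\le t<T$, where
$$Y=GU+V\tag{3}$$
for an unknown system $G$ and a noise signal $V$. Fix $\delta\in(0,1)$ and a norm $\star\in\{\infty,H\}$ with $\|G\|_\star<\infty$.

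**Assumption 1.** The entries of the inputs $U_t$ are independent, have variance one, and are $\mathsf{subg}(1)$. The noise $V$ is independent of $U$.

This covers random signs and the standard Gaussian inputs used in the algorithm of Sarkar et al. The noise may be biased, heavy-tailed and dependent in time.

**Remark 1.** In (1), $V_t=w_t+\sum_{s=1}^tCA^{t-s}\eta_s$. If the $\eta_t$ and $w_t$ are independent and $\mathsf{subg}(1)$, then $V\sim\mathsf{subg}(\sigma^2)$ with $\sigma^2=1+\|C(I-zA)^{-1}\|_\infty^2$. In the notation of (2), $\sigma\le\sqrt2\,\beta R$.

We use the following notation.

| Symbol | Meaning |
|---|---|
| $c_0,c_1,c_2,K$ | positive universal constants |
| $\ell(d)$ | $1$ if $\star=\infty$, and $\log(e+T/d)$ if $\star=H$ |
| $\mathcal D$ | the powers of two $d\geq 1$ with $\ell(d)\alpha(d)\le c_0$ |
| $e_\star(L)$ | $\inf\{\lVert G-F\rVert_\star: F\text{ finite-order},\ \Lambda(F)\le L\}$ |

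The function $\alpha$ is increasing, and $\alpha(kd)\le k\alpha(d)$ for $k\ge1$. We take $c_0\le1/4$, so $d\le T/32$ for all $d\in\mathcal D$.

## 5 Algorithmic Details

Let $N=\lceil T/2\rceil$. The correlation of a signal $x$ with the input is
$$\mathcal R[x]_k=\frac1N\sum_{t=0}^{N-1}x_{t+k}U_t^\top,\qquad k\in\mathbb Z.$$
The summation range does not depend on $k$. Hence for every power series $f$,
$$\mathcal R[fx]=f\,\mathcal R[x].\tag{4}$$
This exact identity lets us handle denominators that depend on the data.

The procedure has two steps: fit a fraction of each degree $d\in\mathcal D$, and then select one of the fits.

### 5.1 Estimation at a Fixed Degree

> **Algorithm 1: FitFraction($d$)**
>
> 1. Over real matrix polynomials $a$ ($p\times p$) and $b$ ($p\times m$) of degree at most $d$, with $a(0)=I$ and $b(0)=0$, solve
> $$\min\ \big\|\mathcal T_{d,3d}(\mathcal R[aY-bU])\big\|\quad\text{subject to}\quad\|\mathcal T_{d,2d}(a-I)\|\le\tfrac14 .$$
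> 2. For the minimizer $(\hat a,\hat b)$ of least Euclidean norm, return
> $$\hat G_d=\hat a^{-1}\hat b,\qquad r_d=K\,\alpha(d)\,|Y-\hat G_dU|_d .$$

This is a semidefinite program, and it uses only the observed data. The minimum is attained because $a$ ranges over a compact set and minimization over $b$ computes a distance to a subspace. Lemma A.1(d) shows that $\hat G_d$ is always stable.

**Theorem 5.1.** *There are universal constants $c_0,K,c$ with the following property. Fix a finite-order $F$ and let $D=\|G-F\|_\star$. Under Assumption 1, with probability at least $1-\delta/2$ conditionally on $V$, every $d\in\mathcal D$ with $d\ge28\Lambda(F)$ satisfies*
$$\|\hat G_d-G\|_\star\le cD+r_d,\qquad r_d\le c\,\big(D+|V|_d\,\alpha(d)\big).$$

The proof is in Appendix D. Theorem 2.1 supplies a feasible fraction whose residual is nearly uncorrelated with the input. After clearing denominators, its difference from the fitted fraction is a polynomial of degree at most $2d$. A Toeplitz section of size $O(d)$ controls that polynomial on the whole circle. Thus $O(d)$ correlations control the infinite operator.

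### 5.2 Model Selection

> **Algorithm 2: Choice of degree**
>
> 1. Run Algorithm 1 for every $d\in\mathcal D$.
> 2. Let $\hat d$ be the smallest minimizer over $\mathcal D$ of
> $$J(d)=r_d+\max_{l\in\mathcal D,\ l\ge d}\big(\|\hat G_d-\hat G_l\|_\star-r_l\big)_+ .$$
> 3. Return $\hat G=\hat G_{\hat d}$, or $\hat G=0$ if $\mathcal D$ is empty.

The norms in step 2 are norms of explicit finite-order systems, so standard state-space methods compute them. We can now state the main result.

**Theorem 5.2.** *Under Assumption 1, with probability at least $1-\delta$,*
$$\|\hat G-G\|_\star\lesssim\min_{L\in\mathbb N:\ \ell(L)\alpha(L)\le c_1}\big\{e_\star(L)+|V|_L\,\alpha(L)\big\}.$$
*If $V\sim\mathsf{subg}(\sigma^2)$, the statement also holds with $\sigma$ in place of $|V|_L$.*

*Proof.* Let $c_1=c_0/56$ and condition on $V$. Fix an admissible $L$ and a model $F$ with $\Lambda(F)\le L$, and let $D=\|G-F\|_\star$. Let $d_0$ be the power of two in $[28L,56L)$. Then $d_0\in\mathcal D$, because $\ell$ is nonincreasing.

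On the event of Theorem 5.1, every $l\ge d_0$ in $\mathcal D$ satisfies $\|\hat G_{d_0}-\hat G_l\|_\star\le2cD+r_{d_0}+r_l$. Hence
$$J(\hat d)\le J(d_0)\le2cD+2r_{d_0}.$$
If $\hat d\ge d_0$, the error is at most $cD+r_{\hat d}\le cD+J(\hat d)$. If $\hat d<d_0$, it is at most
$$\|\hat G_{\hat d}-\hat G_{d_0}\|_\star+\|\hat G_{d_0}-G\|_\star\le J(\hat d)+2r_{d_0}+cD.$$
In both cases it is at most $3cD+4r_{d_0}$. Since $|V|_{d_0}\le\sqrt{56}\,|V|_L$ by Lemma A.1(c), this is $\lesssim D+|V|_L\alpha(L)$.

Given $V$, this bound is deterministic, and $\hat G$ does not depend on $(L,F)$. Continuity of probability along a minimizing sequence of pairs gives the first claim.

For the second, Lemma C.1(c) gives $|V|_L\lesssim\sigma$ with probability at least $1-\delta/2$. So for each fixed pair, the error is $\lesssim D+\sigma\alpha(L)$ with probability at least $1-\delta$. Pass to the infimum in the same way. ∎

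### 5.3 Error Rates and Model Reduction

We first compare with truncation. Let $\tau_d=\|[G_{d+i+j+1}]_{i,j\ge0}\|$. This is the norm of $\mathcal H(G)$ with its first $d$ block rows removed. Any estimate supported on the leading $d\times d$ blocks has error at least $\tau_d$.

**Corollary 5.1.** *Let $\star=H$ and $V\sim\mathsf{subg}(\sigma^2)$. With probability at least $1-\delta$, for all $d$ with $\ell(2d)\alpha(2d)\le c_1$,*
$$\|\hat G-G\|_H\lesssim\tau_d+\sigma\sqrt{\frac{md+pd+d\log(d/\delta)}{T}}.$$

*Proof.* By Nehari's theorem, there is a function $g$ with $\|g\|_\infty=\tau_d$ and $g_k=G_k$ for $k>d$. Let $\mathsf P_d$ be the de la Vallée Poussin mean of Appendix A. The FIR model $\mathsf P_dG$ has memory at most $2d$. The series $G-\mathsf P_dG$ and $g-\mathsf P_dg$ have the same coefficients of positive index. Hence $e_H(2d)\le\|g-\mathsf P_dg\|_\infty\le4\tau_d$. ∎

Take $d$ to be the size selected by Sarkar et al., which is admissible for large $T$. Whenever their bound holds, $\tau_d$ is at most a multiple of (2). By Remark 1, so is the bound in Corollary 5.1.

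Taking $F=G$ in Theorem 5.2 removes truncation altogether.

**Corollary 5.2.** *Let $\star=\infty$, let $V\sim\mathsf{subg}(\sigma^2)$, and let $G$ be finite-order with memory $\Lambda$. If $T$ exceeds a universal multiple of $\Lambda(m+p+\log(\Lambda/\delta))$, then with probability at least $1-\delta$,*
$$\|\hat G-G\|_H\le\|\hat G-G\|_\infty\lesssim\sigma\sqrt{\frac{\Lambda\,(m+p+\log(\Lambda/\delta))}{T}}.$$

Neither the gain nor a Hankel singular value enters the bound or the sample size condition. Without noise, recovery is exact. Theorem 5.1 with $F=G$ also gives the observable error bound $\|\hat G-\hat G_d\|_\star+r_d$, valid for every $d\in\mathcal D$ with $d\ge28\Lambda$.

Reduced models inherit these guarantees. Let $s_k$ denote the $k$th Hankel singular value. Optimal Hankel approximation (Glover, 1984) produces a model $\hat G^{[k]}$ of order at most $k$ at Hankel distance $s_{k+1}(\hat G)$ from $\hat G$. By Weyl's inequality,
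$$\|\hat G^{[k]}-G\|_H\le s_{k+1}(G)+2\|\hat G-G\|_H\qquad\text{for every }k.$$
No model of order $k$ has error below $s_{k+1}(G)$.

### 5.4 Lower Bounds

**Theorem 5.3.** *Under Assumption 1, let the $V_t$ be independent $\mathcal N(0,\sigma^2I)$ vectors, and let $\delta\le1/4$. Let $\tilde G$ be any estimator.*

*(i) Let $F\ne0$ be finite-order, and let*
$$0<s\le c_2\,\sigma\sqrt{\frac{m\Lambda_o(F)+p\Lambda_c(F)+\Lambda(F)\log(1/\delta)}{T}}.$$
*There is a system $G$, realizable with the state matrix of a minimal realization of $F$, such that $\|G-F\|_\infty\le32s$ and $\mathbb P_G(\|\tilde G-G\|_H\ge s)>\delta$.*

*(ii) Let $n\ge2$, $0\le\rho<1$ and $0<s\le c_2\,\sigma\alpha\big(n/(1-\rho)\big)$. There is a system $G$ of order at most $n$ and spectral radius at most $\rho$ such that $\|G\|_\infty\le32s$ and $\mathbb P_G(\|\tilde G-G\|_H\ge s)>\delta$.*

The proof is in Appendix E. Part (i) shows that memory is a cost near every system. For $m=p$, its rate differs from that of Corollary 5.2 at $F$ only by the summand $\log\Lambda$. Part (ii) shows that this summand cannot be dropped in general.

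The theorem also holds in model (1) with standard Gaussian noises and $\sigma=1$. Realize $G$ as $(\epsilon C,A,B/\epsilon)$ and let $\epsilon\to0$. The law of the data then converges in total variation to the law above.

Define the *minimax error* of a class as the infimum of the $s$ for which some estimator has error at most $s$, with probability at least $1-\delta$, throughout the class.

**Corollary 5.3.** *In the setting of Theorem 5.3, the minimax error in both norms is $\asymp\sigma\alpha(L)$ for each class below, provided $\alpha(L)\le c_1$. Algorithm 2 with $\star=\infty$ attains it.*

*(a) The systems of order at most $n$ and spectral radius at most $\rho$, where $n\ge2$ and $L=\lceil2n/(1-\rho)\rceil$.*

*(b) The systems with $e_\infty(l)\le\phi(l)$ for all $l\in\mathbb N$. Here $\phi:\mathbb N\to[0,\infty)$ is nonincreasing, and $L$ is the least positive integer with $\phi(L)\le\sigma\alpha(L)$.*

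*Proof.* The upper bounds follow from Theorem 5.2 and Proposition 2.1. The lower bound in (a) is Theorem 5.3(ii).

For (b) with $L\ge2$, every $l<L$ satisfies $\phi(l)>\sigma\alpha(L-1)\ge\sigma\alpha(L)/2$. The class therefore contains all FIR models of length $L$ with $\|G\|_\infty\le\sigma\alpha(L)/2$. Apply Theorem 5.3(ii) with $n=L$, $\rho=0$ and $s=\min(c_2,1/64)\,\sigma\alpha(L)$. If $L=1$, the class contains all FIR models of length one. Apply Theorem 5.3(i) to $F=ze_1e_1^\top$. ∎

## 6 Discussion

The cost of learning the whole input–output operator under white inputs is governed by memory. Well-conditioned fractions make this cost attainable by convex optimization, and adapting to the memory and the noise level loses only a constant factor.

The results have limits. The constants are not optimized, and we report no experiments. Independence of noise and input excludes feedback. The Hankel version of the oracle inequality has the extra logarithm $\ell$ in its sample size condition. The lower bounds concern white inputs and white noise, so designed inputs or strongly colored noise may permit smaller errors.

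## A Preliminaries

We use three published results. The first two extend to complex matrices by separating real and imaginary parts.

- **Hanson–Wright** (Rudelson and Vershynin, 2013). If $x$ has independent $\mathsf{subg}(1)$ entries and $Q$ is fixed, then $|x^\top Qx-\mathbb Ex^\top Qx|\lesssim\|Q\|_F\sqrt s+\|Q\|s$ with probability at least $1-4e^{-s}$.
- **Norm bound** (Hsu et al., 2012). If $x\sim\mathsf{subg}(\sigma^2)$ and $M$ is fixed, then $\|Mx\|\le\sigma(\|M\|_F+\sqrt{2s}\,\|M\|)$ with probability at least $1-e^{-s}$.
- **Matrix Nehari theorem** (Peller, 2003, Chapter 2). The norm of $[X_{d+i+j+1}]_{i,j\ge0}$ is the minimum of $\|g\|_\infty$ over functions on the circle with $g_k=X_k$ for all $k>d$.

The Fejér mean $\mathsf S_rf=\sum_k(1-|k|/r)_+f_kz^k$ is an average of rotations of $f$. It is therefore a contraction for both $\|\cdot\|_\infty$ and $\|\cdot\|_H$, and it preserves positive semidefiniteness. The de la Vallée Poussin mean $\mathsf P_r=2\mathsf S_{2r}-\mathsf S_r$ has norm at most $3$. It keeps the coefficients with $|k|\le r$ and removes those with $|k|\ge2r$.

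**Lemma A.1.** *Let $x$ be a signal, and let $k,d$ be positive integers.*

*(a) For a bounded function $f$, $\|\mathcal T_{r,s}(f)\|\le\|f\|_\infty$.*

*(b) For a polynomial $f$ of degree at most $d$ and any sequence $X$, $\mathcal T_{r,s}(fX)=\mathcal T_{r,r+d}(f)\,\mathcal T_{r+d,s}(X)$.*

*(c) The seminorm $|x|_d$ is nondecreasing in $d$, and $|x|_{kd}\le\sqrt k\,|x|_d$. If $f$ is a polynomial of degree at most $kd$ and $\theta=\|\mathcal T_{d,(k+1)d}(f)\|$, then*
$$\|f\|_\infty\le\sqrt{k+1}\,\theta,\qquad|fx|_d\le\sqrt{k+1}\,\theta\,|x|_d .$$

*(d) Let $a$ be a polynomial of degree at most $d$ with $\|\mathcal T_{d,2d}(a-I)\|\le1/4$. Then $\|a-I\|_\infty\le1/2$, and $a$ is invertible on the closed disc. Moreover $\|a^{-1}\|_\infty\le2$ and $|a^{-1}x|_d\le2|x|_d$.*

*Proof.* The matrix $\mathcal L=[f_{j-i}]_{i,j\in\mathbb Z}$ has norm $\|f\|_\infty$, which gives (a). Part (b) is the convolution formula.

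For (c), monotonicity holds because increasing $d$ adds rows. Split $\mathcal T_{kd,T}(x)$ into $k$ groups of $d$ block rows. Each group consists of zero columns and a submatrix of $\mathcal T_{d,T}(x)$. This gives $|x|_{kd}\le\sqrt k\,|x|_d$, and (b) then gives the bound on $|fx|_d$.

Next split $\mathcal L$ into groups of $d$ block rows. Each group is a copy of $\mathcal T_{d,(k+1)d}(f)$, and each coordinate is used by $k+1$ groups. Hence $\|\mathcal L\|^2\le(k+1)\theta^2$.

For (d), apply (c) with $k=1$, noting that $\sqrt2/4\le1/2$, and use the maximum principle. Finally, $y=a^{-1}x$ satisfies $y=x-(a-I)y$, so $|y|_d\le|x|_d+|y|_d/2$. ∎

## B Control and Systems Theory Results

Let $F\ne0$ be finite-order. Choose a minimal realization whose observability Gramian is $I$, so that $A^\top A+C^\top C=I$. Put $\Phi(z)=C(I-zA)^{-1}$. The range of $\mathcal H(F)$ consists of the functions $\Phi x$, and $\|\Phi x\|_2=\|x\|$. Therefore $\Lambda_o=\|\Phi\|_\infty^2$.

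Complete the orthonormal columns of $\binom AC$ to a square orthogonal matrix
$$O=\begin{pmatrix}A&B_0\\C&D_0\end{pmatrix},$$
and let $\Theta=D_0+z\Phi B_0$. Then $[z\Phi,\ I]\,O=[\Phi,\ \Theta]$, so
$$I-\Theta(z)\Theta(w)^*=(1-z\bar w)\,\Phi(z)\Phi(w)^*.\tag{5}$$
Thus $\Theta$ is unitary on the circle. Differentiating (5) in $z$ at $z=w$, with $|w|=1$, gives $\Theta'(w)\Theta(w)^*=\bar w\,\Phi(w)\Phi(w)^*$. Hence
$$\|\Theta'\|_\infty=\Lambda_o.\tag{6}$$

### B.1 Proof of Proposition 2.1

Let $\chi=\prod_i(1-\lambda_iz)$. For the realization in the statement, $\chi(z)(I-zA)^{-1}$ is a polynomial of degree below $n$. So every coordinate of a vector in the range of $\mathcal H(F)$ or $\mathcal H(F^\top)$ lies in
$$\mathcal K=\{q/\chi:\deg q<n\}.$$
This space has the Takenaka–Malmquist orthonormal basis
$$\varphi_i(z)=\frac{\sqrt{1-|\lambda_i|^2}}{1-\lambda_iz}\prod_{j<i}\frac{z-\bar\lambda_j}{1-\lambda_jz}.$$
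Cauchy–Schwarz in each coordinate gives $\|f(z)\|^2\le\|f\|_2^2\sum_i|\varphi_i(z)|^2$. This is the first inequality. The second holds term by term.

If $F$ is scalar of order $n$, the entries of $\Phi$ form another orthonormal basis of $\mathcal K$. Then
$$\|\Phi(z)\|^2=\sum_i|\varphi_i(z)|^2,\tag{7}$$
which gives equality. ∎

### B.2 Proof of Theorem 2.1

The case $F=0$ is trivial. Otherwise let $\Xi=\Theta^\top$ and $r=\lceil6\Lambda(F)\rceil$, so that $2r\le14\Lambda(F)$.

*Step 1: approximate $\Xi$ by a polynomial.* This is a classical Jackson-type estimate. Integrate the Poisson kernel of radius $t$ against $t^{r-1}dt$ on $[0,1]$. The result is a positive kernel of mass $1/r$ with Fourier coefficients $1/(r+|k|)$.

After modulation, it follows that the multiplier $1/(r+|k-r|)$ has norm at most $1/r$ on bounded functions. This multiplier equals $1/k$ for $k\ge r$. Applying it to $z\Xi'$ gives $\Xi-P$, where $P$ is a real polynomial of degree below $r$. By (6), $\|\Xi-P\|_\infty\le1/6$.

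*Step 2: replace $z^r$ by a small function.* Let $\mathcal A$ be the Banach algebra of bounded analytic $p\times p$ functions on the disc with real coefficients. For $f\in\mathcal A$ put
$$\pi(f)=\sum_kf_kCA^k,$$
and write $f\equiv g$ when $\pi(f)=\pi(g)$. Since $\pi(gf)=\sum_jg_j\pi(f)A^j$, left multiplication preserves this relation. Orthogonality of $O$ gives
$$\pi(\Xi)=D_0^\top C+B_0^\top\sum_{k\ge0}(A^\top)^kC^\top CA^{k+1}=D_0^\top C+B_0^\top A=0 .$$
Define
$$h(z)=z^rI-z^rP(1/z)^\top\,\Xi(z)\in\mathcal A.$$
Then $h\equiv z^rI$, and consequently $h^2\equiv z^rh\equiv z^{2r}I$. On the circle $h=z^r(\Xi-P)^*\Xi$, so $\|h\|_\infty\le1/6$.

*Step 3: reduce the degree.* Define a linear operator on $\mathcal A$ by
$$\mathsf Lf=z^{-r}(f-\mathsf P_rf)\,h .$$
Its norm is at most $4/6$, and $\mathsf Lf\equiv f-\mathsf P_rf$. Let $f=(I-\mathsf L)^{-1}h^2$, so that $\|f\|_\infty\le1/12$. Then $\psi=\mathsf P_rf$ has degree below $2r$ and $\|\psi\|_\infty\le1/4$. Moreover,
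$$\psi\equiv f-\mathsf Lf=h^2\equiv z^{2r}I,\qquad\text{that is,}\qquad CA^{2r}=\sum_{k<2r}\psi_kCA^k .$$

Set $a(z)=I-z^{2r}\psi(1/z)$. Then $a(0)=I$, $\deg a\le2r$ and $\|a-I\|_\infty\le1/4$. For $l>2r$,
$$(aF)_l=\Big(CA^{2r}-\sum_k\psi_kCA^k\Big)A^{l-1-2r}B=0 .$$
Applying the same construction to $F^\top$ and transposing gives $\tilde a$.

*Converse.* Let $F\in\mathcal F_d$. A column of $\mathcal H(F)$ has the form $f_k=F_{k+l+1}y$. For $k\ge d$ it satisfies $(af)_k=(aF)_{k+l+1}y=0$. So $af$ has degree below $d$ for every $f$ in the range, and
$$\|f\|_\infty\le\tfrac43\|af\|_\infty\le\tfrac43\sqrt d\,\|af\|_2\le\tfrac53\sqrt d\,\|f\|_2 .$$
The same argument applies to $F^\top$, so $\Lambda(F)\le3d$. ∎

## C Concentration of Correlations

For the analysis, continue the input beyond time $T-1$ with fresh independent entries. This does not affect the estimator.

**Lemma C.1.** *Fix an integer $d\ge1$. Let $f$ and $x$ have at most $m+p$ rows. Each statement below fails with probability at most $\delta/(20d^2)$.*

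*(a) For a fixed power series $f$ with $\gamma=\|\mathcal T_{N+d}(f)\|$,*
$$\|\mathcal T_d(\mathcal R[fU]-f)\|\lesssim\gamma\,\big(\alpha(d)+\alpha(d)^2\big).$$

*(b) For a fixed signal $x$ and $d\le T/2$, $\ \|\mathcal T_d(\mathcal R[x])\|\lesssim|x|_d\,\alpha(d)$.*

*(c) For a signal $x\sim\mathsf{subg}(\sigma^2)$, $\ |x|_d\lesssim\sigma(1+\alpha(d))$.*

*Proof.* Let $X$ be a matrix trigonometric polynomial of degree at most $2d$. Bernstein's inequality $\|X'\|_\infty\le2d\|X\|_\infty$ shows that $\|X\|_\infty$ is at most twice the maximum of $\|X(z)\|$ over $16d$ equally spaced points.

A complex unit sphere in dimension $k$ has a $1/4$-net of size at most $9^{2k}$. Over such nets, $\|X(z)\|\le2\max_{g,h}|g^*X(z)h|$ and $\|X(z)\|\le2\max_g\|g^*X(z)\|$.

It therefore suffices to prove bounds for fixed $z,g,h$ with failure probability $4e^{-s}$, where $s$ is a large universal multiple of $m+p+\log(d/\delta)$. Note that $ds/T\asymp\alpha(d)^2$.

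For (a) and (b), Lemma A.1(a) gives $\|\mathcal T_d(X)\|\le\|\sum_{|k|<d}X_kz^k\|_\infty$ for any sequence $X$. Also,
$$g^*\sum_{|k|<d}\mathcal R[x]_kz^k\,h=\frac1N\sum_{t=0}^{N-1}(Mx)_t\,U_t^\top h,\qquad (Mx)_t=\sum_{|k|<d}z^kg^*x_{t+k}.\tag{8}$$
The matrix $M$ acts on $(x_0,\dots,x_{N+d-1})$ and has $N$ rows. It satisfies $\|M\|\le2d$ and $\|M\|_F^2\le2dN$.

(a) On this time range the map $U\mapsto fU$ has norm $\gamma$. The map $U\mapsto(U_t^\top h)_t$ has norm one. For $x=fU$, (8) is thus a quadratic form in $U$ whose matrix has spectral norm at most $2d\gamma/N$ and Frobenius norm at most $\gamma\sqrt{2d/N}$. Since $\mathbb E\mathcal R[fU]=f$, the Hanson–Wright inequality gives the claim.

(b) The row vector $(Mx)^\top$ is a vector of norm at most $\sqrt{2d}$ times a submatrix of $\mathcal T_{2d,T}(x)$. Here we use $N+d\le T$. Hence $\|Mx\|\le2\sqrt{dT}\,|x|_d$. Now (8) is a linear form in $U$ whose coefficient vector has norm $\|Mx\|/N\le4\sqrt{d/T}\,|x|_d$. Apply the norm bound.

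(c) Set $x_t=0$ for $t\ge T$, and let $\Gamma(z)=x(z)x(z)^*\succeq0$. Then
$$\mathcal T_{d,T}(x)\mathcal T_{d,T}(x)^\top\preceq\mathcal T_d(\Gamma)=\mathcal T_d(\mathsf P_d\Gamma)\preceq2\,\mathcal T_d(\mathsf S_{2d}\Gamma).$$
We have $\mathsf S_{2d}\Gamma=WW^*/(2d)$, where $W(z)$ has the columns $\sum_{k=0}^{2d-1}x_{t+k}z^k$ for $-2d<t<T$. Thus $|x|_d\le\|W\|_\infty/\sqrt{dT}$.

The linear map $x\mapsto g^*W(z)$ has spectral norm at most $2d$ and Frobenius norm $\sqrt{2dT}$. The norm bound gives $\|g^*W(z)\|\lesssim\sigma(\sqrt{dT}+d\sqrt s)$, as required. ∎

## D Error Analysis for Theorem 5.1

### D.1 A Deterministic Bound

Let $E=\mathcal R[U]-I$, where $I$ is subtracted at lag zero.

**Lemma D.1.** *Let $d\in\mathcal D$, and suppose that*
$$\|\mathcal T_{kd}(E)\|\le k^2/400\qquad\text{for all integers }k\ge3.\tag{9}$$
*Let $F\in\mathcal F_d$ and $\nu=\|\mathcal T_{3d}(\mathcal R[Y-FU])\|$. Then*
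$$\|\hat G_d-F\|_\infty\le40\nu,\qquad|(\hat G_d-F)U|_d\le104\,\nu\,|U|_d .$$

*Proof.* Let $\xi=Y-FU$, and take $a,\tilde a$ from Definition 2. The pair $(a,aF)$ is feasible in Algorithm 1, with residual $a\xi$. By (4) and Lemma A.1(b), the optimal value is at most $\frac54\nu$.

The residual of the minimizer is $\hat a\xi+ZU$, where $Z=\hat aF-\hat b$. Since $\|\hat a\|_\infty\le3/2$,
$$\|\mathcal T_{d,3d}(Z+ZE)\|\le\tfrac54\nu+\tfrac32\nu\le3\nu.\tag{10}$$

The function $q=Z\tilde a=\hat a(F\tilde a)-\hat b\tilde a$ is a polynomial of degree at most $2d$. We expand
$$Z=\sum_{k\ge0}q\,(I-\tilde a)^k .$$
The $k$th term has degree at most $(k+2)d$ and norm at most $4^{-k}\|q\|_\infty$. It is divisible by $z^k$, and $E$ vanishes at lags below $-N$, so we may multiply the expansion by $E$ term by term. Lemma A.1 and (9) give
$$\|\mathcal T_{d,3d}(q)\|\ge\frac{\|q\|_\infty}{\sqrt3},\qquad\|\mathcal T_{d,3d}(Z-q)\|\le\frac{\|q\|_\infty}3,$$
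$$\|\mathcal T_{d,3d}(ZE)\|\le\|q\|_\infty\sum_{k\ge0}4^{-k}\frac{(k+3)^2}{400}\le\frac{\|q\|_\infty}{25}.$$
Since $1/\sqrt3-1/3-1/25>1/5$, inequality (10) yields $\|q\|_\infty\le15\nu$.

Finally, $F-\hat G_d=\hat a^{-1}q\,\tilde a^{-1}$. Its $\mathcal H_\infty$ norm is at most $2\cdot15\nu\cdot\frac43$. Parts (c) and (d) of Lemma A.1 give $|(F-\hat G_d)U|_d\le2\cdot15\sqrt3\,\nu\cdot2|U|_d$. ∎

### D.2 The Approximation Error

A small Hankel norm does not imply equally small Toeplitz sections. We therefore adjust the first coefficients of the comparison model.

**Lemma D.2.** *Let $D=\|G-F\|_\star$, and let $d\in\mathcal D$ satisfy $d\ge28\Lambda(F)$. Put $F^{(d)}=F+\mathsf S_{d/2}(G-F)$ and $\Delta=G-F^{(d)}$. Then $F^{(d)}\in\mathcal F_d$, and*
$$\|\Delta\|_\star\le2D,\qquad\|\mathcal T_{3d}(\Delta)\|\le7D,\qquad\|\mathcal T_T(\Delta)\|\lesssim\ell(d)D .$$

*Proof.* Let $r=d/2$. By Theorem 2.1, $F\in\mathcal F_r$. We add a polynomial of degree below $r$ with no constant term, so the same denominators show that $F^{(d)}\in\mathcal F_d$. The first bound holds because $\mathsf S_r$ is a contraction. For $\star=\infty$, the other two follow from it.

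Now let $\star=H$ and $\Gamma=G-F$. For $0\le k\le r$ we have $\Delta_k=(k/r)\Gamma_k$. These are also the coefficients, up to degree $r$, of the polynomial
$$\frac1r\sum_{0\le i,j<r}\Gamma_{i+j+1}z^{i+j+1}.$$
Its norm on the circle is at most $\|\Gamma\|_H=D$. Hence $\|\mathcal T_r(\Delta)\|\le D$.

For any $t$, the matrix $\mathcal T_{2t}(\Delta)$ is block upper triangular with two diagonal blocks equal to $\mathcal T_t(\Delta)$. Its remaining block is a section of $\mathcal H(\Delta)$ with the block rows reversed. So $\|\mathcal T_{2t}(\Delta)\|\le\|\mathcal T_t(\Delta)\|+2D$, and by induction
$$\|\mathcal T_{2^jr}(\Delta)\|\le(1+2j)D.$$
Take $j=3$ and $j=\lceil\log_2(2T/d)\rceil$. ∎

### D.3 Proof of Theorem 5.1

Condition on $V$. For each relevant $d$, the series $\Delta$ of Lemma D.2 is deterministic, and $\Delta U\sim\mathsf{subg}(\|\mathcal T_T(\Delta)\|^2)$. We apply Lemma C.1 in five ways:

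1. part (a) to $f=I$, at every integer size;
2. part (a) to $f=\Delta$, at size $3d$;
3. part (b) to $V$, at size $3d$;
4. part (c) to $U$, at size $d$;
5. part (c) to $\Delta U$, at size $d$.

Each family fails with probability at most $\sum_{j\ge1}\delta/(20j^2)<\delta/10$. Assume that none fails. Write $\alpha=\alpha(d)$ and $\ell=\ell(d)$. The implied constants below do not depend on $c_0\le1/4$.

The first family gives $\|\mathcal T_{kd}(E)\|\lesssim k^2\alpha$. So (9) holds if $c_0$ is small enough.

Apply Lemma D.1 to $F^{(d)}$, whose residual is $\Delta U+V$. Since $N+3d\le T$ and $\ell\alpha\le1$,
$$\nu\lesssim D+\ell D\alpha+|V|_d\,\alpha\lesssim D+|V|_d\,\alpha .$$
Therefore
$$\|\hat G_d-G\|_\star\le2D+40\nu\lesssim D+|V|_d\,\alpha.\tag{11}$$

Let $\hat\sigma=|Y-\hat G_dU|_d$. Since $|U|_d\lesssim1$ and $|\Delta U|_d\lesssim\ell D$,
$$\big|\hat\sigma-|V|_d\big|\le|\Delta U|_d+104\,\nu\,|U|_d\lesssim\ell D+|V|_d\,\alpha .$$
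For small $c_0$, the coefficient of $|V|_d$ on the right, including the implied constant, is at most $1/2$. Absorb that term, multiply by $\alpha$, and use $\ell\alpha\le1$. For a universal $c'$ we obtain
$$|V|_d\,\alpha\le2\hat\sigma\alpha+c'D,\qquad\hat\sigma\alpha\le2|V|_d\,\alpha+c'D .$$
The first inequality and (11) give $\|\hat G_d-G\|_\star\le cD+K\hat\sigma\alpha$ for universal $c$ and $K$. The second gives the bound on $r_d=K\hat\sigma\alpha$, after enlarging $c$. ∎

## E Proofs of the Lower Bounds

The first lemma is a standard testing argument.

**Lemma E.1.** *Let $\lambda>0$. Let $f^{(1)},\dots,f^{(M)}$, with $M\ge2$, be systems such that*
$$\|f^{(j)}\|_2\le2\sqrt\lambda,\qquad\|f^{(j)}\|_\infty\le2\lambda,\qquad\|f^{(i)}-f^{(j)}\|_H\ge\lambda/8\quad(i\ne j).$$
*Let $F$ be finite-order, and let $0<s<\frac\sigma{128}\sqrt{\lambda\log(M/\delta)/T}$. Put $G^{(j)}=F+16sf^{(j)}/\lambda$. Then $\|G^{(j)}-F\|_\infty\le32s$. In the setting of Theorem 5.3, every estimator has Hankel error at least $s$, with probability greater than $\delta$, under some $G^{(j)}$.*

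*Proof.* The norm bound is immediate. The events $\mathcal E_j=\{\|\tilde G-G^{(j)}\|_H<s\}$ are disjoint. Suppose that $\mathbb P_j(\mathcal E_j)\ge1-\delta$ for all $j$. Then some $j\ne1$ has $\mathbb P_1(\mathcal E_j)\le\delta/(M-1)$. By data processing and $\delta\le1/4$,
$$\mathrm{KL}(\mathbb P_j\|\mathbb P_1)\ge\tfrac34\log\tfrac{M-1}\delta-\log2\ge\tfrac18\log\tfrac M\delta .$$
On the other hand, the noise is Gaussian and the inputs are white, so
$$\mathrm{KL}(\mathbb P_j\|\mathbb P_1)\le\frac{T\,\|G^{(j)}-G^{(1)}\|_2^2}{2\sigma^2}\le\frac{2048\,Ts^2}{\sigma^2\lambda}.$$
These bounds contradict the choice of $s$. ∎

### E.1 Proof of Theorem 5.3(i)

Use the realization of Appendix B, and put $\lambda=\Lambda_o(F)$. Choose $|\zeta|=1$ and a complex unit vector $x$ such that $g=\Phi(\zeta)^*x$ has $\|g\|^2=\lambda$. Define $u_j=\zeta^jg^*A^jg$ for $j\ge0$. Then $u_0=\lambda$, and
$$u_j-u_{j+1}=\zeta^jx^*CA^jg.\tag{12}$$
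Hence $\sum_j|u_j-u_{j+1}|^2\le\|\Phi g\|_2^2=\lambda$. Telescoping and Cauchy–Schwarz give
$$\lambda^2=\sum_j\big(|u_j|^2-|u_{j+1}|^2\big)\le2\sqrt\lambda\,\|u\|_2\le2\lambda\,\big\|[g,Ag,A^2g,\dots]\big\| .$$
The observability matrix is an isometry, so the last norm equals $\|z\Phi g\|_H$. Thus $\|z\Phi g\|_H\ge\lambda/2$. It follows that either the real or the imaginary part of $g$, call it $g'$, satisfies $\|z\Phi g'\|_H\ge\lambda/4$.

By volume comparison, the unit ball of $\mathbb R^m$ contains $M\ge2^m$ points $y_j$ at mutual distance at least $1/2$. The systems $f^{(j)}=z\Phi g'y_j^\top$ satisfy the hypotheses of Lemma E.1. Adding a multiple of $f^{(j)}$ to $F$ changes only $B$.

This proves the claim for $s^2$ up to a universal multiple of $\sigma^2\Lambda_o(m+\log(1/\delta))/T$. Transposing the construction gives the same for $\sigma^2\Lambda_c(p+\log(1/\delta))/T$. Use the larger of the two. ∎

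### E.2 Proof of Theorem 5.3(ii)

Let $n'=\lfloor n/2\rfloor$ and $F_0=z^{n'}/(1-\rho z)^{n'}$. By (7), this scalar system has memory
$$\lambda=n'\,\frac{1+\rho}{1-\rho}\ \ge\ \frac n{3(1-\rho)},$$
attained at $\zeta=1$. Construct the families of Section E.1 from $F_0e_1e_1^\top$, but apply Lemma E.1 with center $F=0$. This proves the claim for $s^2$ up to a universal multiple of $\sigma^2\lambda(m+p+\log(1/\delta))/T$.

It remains to obtain $\sigma^2\lambda\log\lambda/T$. We may assume $\lambda\ge10^4$, since otherwise $\log\lambda\lesssim m+p$.

Take $\Phi$ and $g=\Phi(1)^\top$ for $F_0$, and let $h=\Phi g$. This scalar function has real coefficients. It satisfies
$$\|h\|_2^2=\lambda,\qquad\|h\|_\infty\le\lambda,\qquad|h(z)|\le\frac2{|1-z|}\quad(|z|=1),$$
where the last bound follows from (5). By (12), $h_j=u_j-u_{j+1}$. Since the observability Gramian is $I$, we also have $\sum_ih_ih_{i+j}=u_j$. With normalized measure on the circle,
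$$\int h^2\bar h=\sum_j(u_j-u_{j+1})u_j\ge\frac12\sum_j(u_j^2-u_{j+1}^2)=\frac{\lambda^2}2.\tag{13}$$

Write $h^\theta(z)=h(e^{i\theta}z)$. Suppose that $|e^{i\theta}-e^{i\omega}|\ge96/\lambda$. Then $\min(|h^\theta|,|h^\omega|)\le\lambda/24$ everywhere on the circle. Consequently,
$$\int|h^\theta|^2|h^\omega|\le\frac\lambda{24}\int|h^\theta|\big(|h^\theta|+|h^\omega|\big)\le\frac{\lambda^2}{12}.\tag{14}$$

Choose $M\ge\lambda/100\ge\sqrt\lambda$ angles in $[\pi/4,3\pi/4]$ whose cosines differ by at least $96/\lambda$. For each such angle put
$$f^\theta=z\,(h^\theta+h^{-\theta}).$$
This system has real coefficients, order at most $2n'\le n$, and spectral radius at most $\rho$. It satisfies $\|f^\theta\|_2\le2\sqrt\lambda$ and $\|f^\theta\|_\infty\le2\lambda$.

For any scalar system $f$, evaluating its Hankel form at the coefficients of $h^\theta$ gives
$$\Big|\int(h^\theta)^2\,\overline{f/z}\Big|\le\lambda\|f\|_H .$$
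Take $f=f^\theta-f^{\theta'}$ for two distinct chosen angles. The integral splits into four terms. One is at least $\lambda^2/2$ by (13). The other three are bounded by (14), with $\omega=-\theta$, $\theta'$ and $-\theta'$. Hence $\|f^\theta-f^{\theta'}\|_H\ge\lambda/4$.

Apply Lemma E.1 to the systems $f^\theta e_1e_1^\top$ with center $F=0$. Since $\log M\ge\frac12\log\lambda$, this supplies the remaining term. ∎
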